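# The Complete Phase Diagram for Rare and Weak Quadratic Discriminant Analysis with Unknown Precision Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study classification between $N(-\mu,\Omega_0^{-1})$ and $N(\mu,\Omega_1^{-1})$ in dimension $p$, from $n=p^\delta$ labeled samples, under the rare and weak model of Wang, Wu and Yao. They found the classification boundary when the precision matrices are known, or are sparse and strong enough to be recovered exactly.

We find the boundary on the whole six-dimensional parameter space when nothing is known. On one side, a single polynomial-time classifier with no tuning input has error tending to $0$. On the other, every classifier has error tending to $1/2$, even though $\|\Omega_1-\Omega_0\|_F$ may grow polynomially. When both matrices are random and $\delta<1/2$, the diagram contains a phase driven by the fluctuation of vertex degrees. When the off-diagonal entries are of order $\sqrt{\ln p/n}$, we also obtain the sharp constant.

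**Keywords:** quadratic discriminant analysis, rare and weak signals, phase transitions, mutual information.

## 1. Introduction

We observe labeled pairs $(X_i,Y_i)\in\mathbb R^p\times\{0,1\}$, $1\le i\le n$, with $p\gg n$, and wish to predict the label $Y$ of a new vector $X$. When the classes differ only through rare and weak mean shifts, the limits of this problem are well understood. See [6, 12, 14] for independent features, [7, 11] for a common sparse precision matrix, and [16] for many classes.

Wang, Wu and Yao [19] extended the model to unequal precision matrices. Their Theorems 1.1 and 1.2 give the boundary when these matrices are known, and their Theorems 2.3 and 2.4 treat unknown matrices. Three questions remain.

- The upper bounds for unknown matrices need off-diagonal entries much larger than $n^{-1/2}$ and degrees much smaller than $\sqrt n$. What happens for weaker or denser entries?
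- A range of diagonal strengths is left open, and weak means are not covered when both matrices are unknown. Where is the boundary there?
- All the lower bounds need $\|\Omega_1-\Omega_0\|_F\to0$. What is the cost of having to learn the matrices?

This paper answers the three questions, with the following contributions.

- We derive the full phase diagram, with no restriction beyond the positive definiteness condition of the model (Theorems 1.1 and 1.2).
- We give one classifier that succeeds in the whole region of possibility without knowing any parameter.
- We find the exact constant at the critical scale $\sqrt{\ln p/n}$ (Theorem 2.1 and Corollary 2.2).

### 1.1. Quadratic discriminant analysis on high-dimensional data

Sparse versions of quadratic discriminant analysis (QDA) are studied in [13, 15], and Cai and Zhang [5] obtain minimax rates for the excess risk. The guarantees for these methods concern regimes in which the Bayes rule can be estimated consistently. Rules built on traces and marginal variances appear in [1, 20], with sufficient conditions for success. For the related problem of testing a covariance or precision matrix, see [4, 9, 17].

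Our classifier, adaptive QDA (aQDA), estimates no precision matrix. It forms a list of scores, each of a familiar type, and chooses among them on a small held-out set.

**Algorithm 1 (aQDA).**

1. *Splitting.* Hold out the last $\lceil n/\ln p\rceil$ pairs.
2. *Parameter estimation.* From the other pairs, compute the class means $\bar X_k$ and the unbiased sample covariance matrices $\hat\Sigma_k$. Put $\hat\mu=(\bar X_1-\bar X_0)/2$ and $\hat\Delta=\hat\Sigma_1-\hat\Sigma_0$.
3. *Thresholding.* For $t\in\{1/p,2/p,\dots,1\}$, put
$$a^{(t)}_j=1\{\hat\mu_j>t\},\qquad M^{(t)}_{ij}=\operatorname{sgn}(\hat\Sigma_{1,ij})\,1\{|\hat\Sigma_{1,ij}|>t,\ i\ne j\}.$$
4. *Scores.* List the scores $S(X)=a^\top X$ with $a\in\{\mathbf 1,a^{(t)}\}$, and $S(X)=X^\top MX$ with $M\in\{I,\hat\Delta,\operatorname{diag}(\hat\Delta),M^{(t)}\}$.
5. *Prediction.* Among the rules $1\{\pm S(X)+c>0\}$, $c\in\mathbb R$, use one with the fewest held-out errors.

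### 1.2. Asymptotic rare and weak signal model

The labels are independent fair coins. Given the parameters, the observations are independent, and
$$X\mid Y=k\ \sim\ N\big((2k-1)\mu,\Sigma_k\big),\qquad \Sigma_k=\Omega_k^{-1}.$$
The entries of $\mu$ are independent, equal to $\tau$ with probability $\epsilon$ and to $0$ otherwise.

A *random precision matrix* is $\Omega=I+B$ with $B=D+V$, where the entries on and above the diagonal are independent and:

- $V$ is symmetric with zero diagonal, and $V_{ij}$ equals $\eta,-\eta,0$ with probabilities $\nu/2,\nu/2,1-\nu$. Pairs with $V_{ij}\neq0$ are called edges.
- $D$ is diagonal, with $D_{ii}=\pm\xi$ and $ED_{ii}=b\xi$ for a fixed $b\in[-1,1]$.

Only the magnitude of $D_{ii}$ is specified in [19]. The sign bias $b$ turns out to matter, so we treat all its values. As in [19], there are two cases, with the matrices independent of $\mu$.

- **Case I.** $\Omega_0=I$ and $\Omega_1$ is a random precision matrix.
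- **Case II.** $\Omega_0$ and $\Omega_1$ are independent random precision matrices.

The parameters are tied to $p$ by
$$n=\lfloor p^\delta\rfloor,\quad \epsilon=p^{-\zeta},\quad \tau=p^{-\theta},\quad \eta=p^{-\alpha},\quad \nu=p^{-\beta},\quad \xi=p^{-\gamma}, \tag{1.1}$$
where $\delta,\zeta,\theta,\alpha,\gamma\in(0,1)$, $\beta\in(0,2)$ and $\beta>1-2\alpha$. The last condition gives $\|B\|\to0$ in probability. For definiteness, we set $\Omega=I$ when $\|B\|>1/2$. Any other convention changes error rates by $o(1)$.

This is the asymptotic rare and weak (ARW) model. A classifier $L$ is a function of $X$ and the training data. Its misclassification rate $MR(L)=P(\hat Y\ne Y)$ is averaged over the data and the parameters.

### 1.3. Phase transitions

The boundary for the mean in [19] is
$$\rho_\delta(\zeta)=\max\Big\{\frac12-\zeta,\ \min\Big(\frac\delta2,\frac{1-\zeta}2\Big)\Big\}.$$
Put $\alpha_0=\min\{\delta/2,1-\beta/2\}$, and define $\alpha^*$ and $\gamma^*$ as follows.

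| | $\alpha^*$ | $\gamma^*$ |
|---|---|---|
| Case I | $\max\{\alpha_0,\ \frac{3-2\beta}4\}$ | $\frac12$ if $b\ne0$; $\ \frac{1+\delta}4$ if $b=0$ |
| Case II | $\max\{\alpha_0,\ \frac{2+\delta-2\beta}4,\ \frac{3+\delta-2\beta}8\}$ | $\frac{1+\delta}4$ if $b^2<1$; $\ 0$ if $b^2=1$ |

In Case I with $b=1$ and $\gamma=2\alpha+\beta-1$, the effects of $D$ and $V$ on $\operatorname{Tr}\Sigma_1$ cancel. There we define $\alpha^*$ and $\gamma^*$ by the second row.

**Theorem 1.1 (Lower bound).** *In the ARW model, suppose $\theta>\rho_\delta(\zeta)$, $\alpha>\alpha^*$ and $\gamma>\gamma^*$. Then $MR(L)\to1/2$ for every classifier $L$, even one that knows the case, $b$ and all the exponents.*

**Theorem 1.2 (Upper bound).** *In the ARW model, suppose $\theta<\rho_\delta(\zeta)$, or $\alpha<\alpha^*$, or $\gamma<\gamma^*$. Then $MR(\mathrm{aQDA})\to0$.*

Theorems 2.3 and 2.4 of [19] assume $\alpha<\delta/2$ and $\beta>1-\delta/2$. The first leaves out $\delta/2<\gamma<\frac12\min\{1,2\alpha+\beta-1\}$. The second also assumes $\gamma>1/2$ and $\theta<\delta/2$. All these restrictions are removed. Two features of the diagram deserve comment.

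(i) *Learning the matrices has a cost.* With known matrices, the edge boundary is $\alpha=1-\beta/2$. Our $\alpha^*$ is strictly smaller exactly when $\beta<2-\delta$. In Case II, classification can be impossible with $\|\Omega_1-\Omega_0\|_F^2\asymp p^{1-\delta/2-c}$, for arbitrarily small $c>0$.

(ii) *Degrees carry information.* In Case II with $\delta<1/2$, the boundary has four pieces:
$$\alpha^*=\begin{cases}(2+\delta-2\beta)/4,& \beta\le(1+\delta)/2,\\ (3+\delta-2\beta)/8,& (1+\delta)/2<\beta\le3(1-\delta)/2,\\ \delta/2,& 3(1-\delta)/2<\beta\le2-\delta,\\ 1-\beta/2,& \beta>2-\delta.\end{cases}$$
The second piece arises because each edge raises the variances at its endpoints by about $\eta^2$. The two classes have different degree sequences, and this second-order effect is more useful there than the correlations themselves. For example, at $\delta=0.1$ and $\beta=1$ it moves the boundary from $0.05$ to $0.1375$. The piece disappears when $\delta\ge1/2$.

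### 1.4. Content and notations

Section 2 states a refined theorem that contains Theorems 1.1 and 1.2. Sections 3 and 4 prove its lower and upper bounds, and Section 5 concludes. Two auxiliary lemmas are proved in the Appendix.

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\mathsf I(\cdot\,;\cdot)$ for mutual information. Constants $c,C$ do not depend on $p$, and $L_p$ denotes a factor of at most $C(\ln p)^C$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(p^{-k})$ for every $k$. Additive errors of this size are called negligible and are dropped. The standard concentration and information inequalities we use can be found in [3].

## 2. Phase transition for the classification problem

### 2.1. Four indices

We enlarge the model to resolve the flat parts of the boundary. When $\alpha=\delta/2$, or when $\theta=\delta/2$, we allow respectively the *critical calibrations*
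$$\eta^2=4r\,p^{-\delta}\ln p,\qquad \tau^2=2r'p^{-\delta}\ln p, \tag{2.1}$$
with fixed $r,r'>0$, in place of (1.1). Define
$$h(a,r)=\max_{1\le q\le2}\{qa-q(q-1)r\}=\begin{cases}2a-2r,& r\le a/3,\\ (a+r)^2/(4r),& a/3<r<a,\\ a,& r\ge a.\end{cases} \tag{2.2}$$
The maximizers are $q=2$, $q=(a+r)/(2r)$ and $q=1$, respectively. The mean index and the edge index are
$$\kappa_M=\begin{cases}1-\zeta-2\theta,&\theta<\delta/2,\\ 1-\delta-h(\zeta,r'),&\text{critical},\\ 1-2\zeta-2\theta,&\text{otherwise},\end{cases}\qquad 
\kappa_E=\begin{cases}2-\beta-2\alpha,&\alpha<\delta/2,\\ 2-\delta-h(\beta,r),&\text{critical},\\ 2+\delta-2\beta-4\alpha,&\text{otherwise}.\end{cases}$$
We call these three regimes *strong*, *critical* and *weak*.

Next, put
$$s=p\nu\eta^2,\qquad u=s\eta^2+(1-b^2)\xi^2.$$
Both tend to zero polynomially. The diagonal index $\kappa_D$ and the trace index $\kappa_T$ are defined by
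$$npu^2=p^{\kappa_D+o(1)},\qquad p(s-b\xi)^2=p^{\kappa_T+o(1)}.$$
We set $\kappa_T=-\infty$ in Case II, and also if $s\equiv b\xi$. Otherwise $|s-b\xi|\asymp s+|b|\xi$, because $s/\xi$ is identically $1$ or tends to $0$ or $\infty$. Explicitly:

- $\kappa_D=\max\{3+\delta-2\beta-8\alpha,\ 1+\delta-4\gamma\}$, with the second term omitted if $b^2=1$.
- When finite, $\kappa_T=\max\{3-2\beta-4\alpha,\ 1-2\gamma\}$, with the second term omitted if $b=0$.

### 2.2. Phase transitions with unknown parameters

**Theorem 2.1.** *Consider the ARW model, with either or both of the calibrations (2.1) allowed. Let $\kappa=\max\{\kappa_M,\kappa_E,\kappa_D,\kappa_T\}$.*

*(i) If $\kappa>0$, then $MR(\mathrm{aQDA})\to0$.*

*(ii) If $\kappa<0$, then $MR(L)\to1/2$ for every classifier $L$.*

Theorems 1.1 and 1.2 follow by reading off signs. Under (1.1), $\kappa_M$ is positive for $\theta<\rho_\delta(\zeta)$ and negative for $\theta>\rho_\delta(\zeta)$. Likewise, $\kappa_E$ changes sign at $\alpha=\max\{\alpha_0,(2+\delta-2\beta)/4\}$. Together with $\kappa_D$, this gives the second row of the table.

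For the first row, include $\kappa_T$, and note that $(2+\delta-2\beta)/4<(3-2\beta)/4$ and $(1+\delta)/4<1/2$. Finally, $(3+\delta-2\beta)/8$ is the average of $(3-2\beta)/4$ and $\delta/4$, and is less than $1-\beta/2$. It therefore never exceeds $\max\{\alpha_0,(3-2\beta)/4\}$.

Solving $h(\beta,r)=2-\delta$ gives the sharp constant. Let $\rho(x)=x-1/2$ on $(1/2,3/4]$ and $\rho(x)=(1-\sqrt{1-x})^2$ on $(3/4,1)$. This is the Ingster–Donoho–Jin curve.

**Corollary 2.2.** *Let $\eta$ be critical and $1-\delta/2<\beta<2-\delta$. Suppose $\kappa_M,\kappa_D,\kappa_T<0$, and put*
$$r^*=(2-\delta)\,\rho\big(\beta/(2-\delta)\big).$$
*If $r>r^*$, then $MR(\mathrm{aQDA})\to0$. If $r<r^*$, then $MR(L)\to1/2$ for every $L$.*

**Remark.** The corresponding constant for the mean is $(1-\delta)\rho(\zeta/(1-\delta))$. It is known for a common covariance matrix [7, 12, 14]. Theorem 2.1 shows that it is unchanged here.

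## 3. Proof of lower bounds

The training data may contain overwhelming evidence that $\Omega\ne I$ while being useless for classification. So we do not compare their law with a null law. Instead, we bound the information they carry about one further observation.

### 3.1. Preparations and reduction

Fix $\omega=p^{-c_0}$, with $c_0>0$ so small that $\max\{\sqrt s,\eta,\xi\}\le\omega^2$ for large $p$.

**Lemma 3.1.** *Let $\Omega$ be a random precision matrix and $\Sigma=\Omega^{-1}$.*

*(a) W.o.p., $\|B\|\le\omega$.*

*(b) W.o.p., $\max_{i\ne j}|\Sigma_{ij}+V_{ij}|\le C\eta\omega\ln p$. The variables $\Sigma_{ij}$, $i<j$, are orthogonal in $L^2$, and $E\Sigma_{ij}^2\le Cs/p$.*

*(c) $\operatorname{Var}(\operatorname{Tr}\Sigma)\le Cp$.*

*(d) For a deterministic $a_p$,*
$$1/\Sigma_{ii}=a_p+D_{ii}-\sum_jV_{ij}^2+R_i,\qquad ER_i^2=o(u).$$
*In particular, $\operatorname{Var}(\Sigma_{ii})\le Cu$.*

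We write $g=E\Sigma_{11}=1+O(\omega)$.

Condition on the training labels. We may assume that both classes have size $(1/2+o(1))n$. Let $\mathbb T$ be the law of the training data, and $\mathbb P_k$ their joint law with $X$ given $Y=k$. It suffices to prove that $TV(\mathbb P_0,\mathbb P_1)\to0$.

Let $\mathbb P_k^\circ$ be the joint law when $X$ is drawn from $N(0,\Sigma_k)$ instead. Given a random precision matrix, let $W_1,W_2,\dots$ be i.i.d. $N(0,\Sigma)$. Write $W^\ell=(W_1,\dots,W_\ell)$, and let $\bar P$ be the marginal law of $W_1$. For $\ell=(1/2+o(1))n$, we prove three implications:
$$\kappa_M<0\ \Longrightarrow\ TV(\mathbb P_k,\mathbb P_k^\circ)\to0, \tag{3.1}$$
$$\kappa_E,\kappa_D<0\ \Longrightarrow\ \mathsf I(W_{\ell+1};W^\ell)\to0, \tag{3.2}$$
$$\text{Case I and }\kappa_D,\kappa_T<0\ \Longrightarrow\ KL\big(\bar P\,\|\,N(0,I)\big)\to0. \tag{3.3}$$

These imply Theorem 2.1(ii). Indeed, suppose $\Omega_k$ is random. The training data are a function of the class-$k$ noise vectors and of variables independent of those vectors and of the test noise. So (3.2), data processing and Pinsker's inequality give $TV(\mathbb P_k^\circ,\mathbb T\otimes\bar P)\to0$. With (3.1), this settles Case II. In Case I, $\mathbb P_0^\circ=\mathbb T\otimes N(0,I)$, and (3.3) completes the argument.

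### 3.2. Proof of (3.1)

Reveal $\Sigma_0$ and $\Sigma_1$. By Lemma 3.1(a), we may assume $\Sigma_k\succeq\sigma^2I$, where $\sigma^2=1-\omega$. Each noise vector is then the sum of an $N(0,\sigma^2I)$ vector and an independent Gaussian vector. By data processing, it suffices to treat $\Sigma_0=\Sigma_1=\sigma^2I$. The rest is a form of the calculation in [12, 14].

The coordinates are now independent. The posterior probability that $\mu_j\ne0$ is $\pi_j=\epsilon\Lambda_j/(1-\epsilon+\epsilon\Lambda_j)$, where $\Lambda_j$ is the likelihood ratio of a Gaussian shift of size $\sqrt n\,\tau/\sigma$. Write $E_0$ for expectation under $\mu_j=0$. For $q\in[1,2]$,
$$E\pi_j^2=E_0\frac{(\epsilon\Lambda_j)^2}{1-\epsilon+\epsilon\Lambda_j}\le2E_0(\epsilon\Lambda_j)^q=2\epsilon^q\exp\Big\{\frac{q(q-1)n\tau^2}{2\sigma^2}\Big\}.$$
Bounding each coordinate's divergence by its $\chi^2$ divergence gives
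$$KL(\mathbb P_k\|\mathbb P_k^\circ)\le p\,(e^{\tau^2/\sigma^2}-1)E\pi_1^2.$$
Take $q=1$ in the strong regime, $q=2$ in the weak regime, and the maximizer in (2.2) in the critical regime. The bound is then $p^{\kappa_M+o(1)}\to0$. ∎

### 3.3. An information inequality

Comparing one-step prediction risk with cumulative risk is classical [10]; see also [2] for exchangeable sequences. We combine this idea with a decomposition over the coordinates of the parameter. Write $\vartheta_{-e}$ for all coordinates of $\vartheta$ except $\vartheta_e$.

**Lemma 3.2.** *Let $\vartheta=(\vartheta_e)$ have finitely many independent, finitely valued coordinates. Let $W_1,W_2,\dots$ be i.i.d. given $\vartheta$. For $m>\ell$,*
$$(m-\ell)\,\mathsf I(W_{\ell+1};W^\ell)\le\sum_e(\mathcal A_e+\mathcal C_e),$$
*where*
$$\mathcal A_e=E\,KL\big(P_{W^m\mid\vartheta_{-e}}\,\big\|\,P_{W_1\mid\vartheta_{-e}}^{\otimes m}\big),\qquad \mathcal C_e=\mathsf I(\vartheta_e;\vartheta_{-e}\mid W^m).$$
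*Moreover, $\mathcal A_e+\mathcal C_e\le m\,\mathsf I(\vartheta_e;W_1\mid\vartheta_{-e})$.*

*Proof.* Conditional independence gives $\mathsf I(W_{j+1};W^j)=\mathsf I(\vartheta;W_{j+1})-\mathsf I(\vartheta;W_{j+1}\mid W^j)$. Summing over $0\le j<m$,
$$KL(P_{W^m}\|P_{W_1}^{\otimes m})=\sum_{j<m}\mathsf I(W_{j+1};W^j)=m\,\mathsf I(\vartheta;W_1)-\mathsf I(\vartheta;W^m). \tag{3.4}$$
By exchangeability, the summands are nondecreasing in $j$. So (3.4) is at least $(m-\ell)\mathsf I(W_{\ell+1};W^\ell)$.

Order the coordinates. For any $Z$, independence gives $\mathsf I(\vartheta;Z)=\sum_e\mathsf I(\vartheta_e;Z,\vartheta_{<e})$. Each term lies between $\mathsf I(\vartheta_e;Z)$ and $\mathsf I(\vartheta_e;Z\mid\vartheta_{-e})$. Hence (3.4) is at most
$$\sum_e\big\{m\,\mathsf I(\vartheta_e;W_1\mid\vartheta_{-e})-\mathsf I(\vartheta_e;W^m)\big\}.$$
Now $\mathsf I(\vartheta_e;W^m)=\mathsf I(\vartheta_e;W^m\mid\vartheta_{-e})-\mathcal C_e$. Applying (3.4) conditionally on $\vartheta_{-e}$ shows that the term in braces equals $\mathcal A_e+\mathcal C_e$. ∎

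In $\mathcal A_e$, replacing $P_{W_1\mid\vartheta_{-e}}$ by any other law that depends on $\vartheta_{-e}$ can only increase the divergence.

### 3.4. Proof of (3.2)

Take $m=\ell+\lceil n/\ln p\rceil=(1/2+o(1))n$. The coordinates are the entries $B_e$, $e=(i,j)$ with $i\le j$. The diagonal entries are omitted when $b^2=1$, since they are then deterministic.

**Step 1: one entry at a time.** Form $B^e$ from $B$ by resetting entry $e$ and its mirror image, to $0$ if $i<j$ and to $\xi$ if $i=j$. Then $B=B^e+tJ_e$, where $J_e$ is the symmetric indicator matrix of $e$. The variable $t$ takes values in $\{0,\pm\eta\}$ or $\{0,-2\xi\}$, is independent of $B^e$, and satisfies $P(t=0)\ge c$.

Let $\mathcal G_e=\{\|B^e\|\le\omega\}$. Put $G=G^e=(I+B^e)^{-1}$ on $\mathcal G_e$, and $G=gI$ otherwise. The law of $B^e$ is that of $B$ given $t=0$. So, by Lemma 3.1, $\mathcal G_e$ holds w.o.p., and
$$E(G_{ii}-g)^2\le Cu;\qquad\text{if }i<j,\quad EG_{ij}^2\le Cs/p\ \text{ and }\ |G_{ij}|\le C\eta\omega\ln p\ \text{ w.o.p.} \tag{3.5}$$
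The first bound also holds for $G_{jj}$.

On $\mathcal G_e$, the law $P_t$ of $W_1$ given $(B^e,t)$ satisfies
$$\frac{dP_t}{dP_0}(w)=\exp\{-t\,w^\top J_ew/2+\psi(t)\}, \tag{3.6}$$
where
$$\psi(t)=\begin{cases}\frac12\ln\{(1+tG_{ij})^2-t^2G_{ii}G_{jj}\},& i<j,\\ \frac12\ln(1+tG_{ii}),& i=j.\end{cases}$$
The first four derivatives of $\psi$ are bounded on $|t|\le1/4$. For $i<j$, we have $\psi'(0)=G_{ij}$ and $\psi''(0)=-1+O(\omega)$.

The key point is that the other entries of $B$ enter (3.6) only through $\psi$, which by (3.5) is nearly deterministic.

**Step 2: the terms $\mathcal A_e$.** By (3.4), the divergence defining $\mathcal A_e$ is always at most $m\ln3$. So the contribution of $\mathcal G_e^c$ is negligible.

First let $e$ be diagonal, or off-diagonal in the weak regime. Then $mt^2\le C$. For diagonal $e$, this holds because $\kappa_D<0$ forces $\gamma>(1+\delta)/4>\delta/2$. Let $\bar t=Et$, and let $x,x'$ be independent copies of $t-\bar t$. On $\mathcal G_e$, (3.6) gives
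$$\chi^2\big(P_{W^m\mid B^e}\,\|\,P_{\bar t}^{\otimes m}\big)=E_{x,x'}e^{mK}-1,$$
where
$$K=\psi(\bar t+x)+\psi(\bar t+x')-\psi(\bar t)-\psi(\bar t+x+x').$$
We have $|K|\le C|xx'|$. Since $x$ and $x'$ are centered, a second-order Taylor expansion in each gives $|E_{x,x'}K|\le C\operatorname{Var}(t)^2$. As $m|K|\le C$, it follows that
$$\mathcal A_e\le Cm^2\operatorname{Var}(t)^2.$$
The diagonal terms therefore sum to at most $Cm^2pu^2$. In the weak regime, the off-diagonal terms sum to at most $Cm^2s^2$.

Now let $e$ be off-diagonal in the critical regime. Put $\Lambda_\pm=dP_{\pm\eta}^{\otimes m}/dP_0^{\otimes m}$ and $\Lambda=(\Lambda_++\Lambda_-)/2$. The density of $P_{W^m\mid B^e}$ with respect to $P_0^{\otimes m}$ is $1+\nu(\Lambda-1)$. Fix $q\in(1,2]$. Then $(1+y)\ln(1+y)-y\le C_q|y|^q$ for all $y\ge-1$. Also, under $P_0^{\otimes m}$,
$$E\Lambda_\pm^q=\exp\{m[q\psi(\pm\eta)-\psi(\pm q\eta)]\}=p^{q(q-1)r+o(1)}.$$
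Thus $\mathcal A_e\le C_q\nu^qp^{q(q-1)r+o(1)}$. Optimizing over $q$, and letting $q\downarrow1$ if necessary, the off-diagonal terms sum to at most $p^{2-h(\beta,r)+o(1)}$.

**Step 3: the terms $\mathcal C_e$.** Let $\pi$ be the posterior of $t$ given $(W^m,B^e)$. Let $\tilde\psi$ be $\psi$ with $G$ replaced by $gI$, and define
$$\tilde\pi(z)\propto P(t=z)\exp\Big\{-\frac z2\sum_{l\le m}W_l^\top J_eW_l+m\tilde\psi(z)\Big\}.$$
Since $\tilde\pi$ depends only on $W^m$, we have $\mathcal C_e\le E\,KL(\pi\|\tilde\pi)$. In all cases,
$$KL(\pi\|\tilde\pi)\le\max_z\ln\frac1{\tilde\pi(z)}\le C\Big(m+\sum_l\|W_l\|^2\Big),$$
and the right side has conditional mean $O(mp)$ given $B$. We may therefore ignore any event of negligible probability determined by $B^e$.

On $\mathcal G_e$, put $f=m(\tilde\psi-\psi)$, and let $\phi_e$ be the maximum of $|f|$ over the support of $t$. Then
$$KL(\pi\|\tilde\pi)=\ln E_\pi e^f-E_\pi f.$$

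For diagonal $e$, Hoeffding's lemma bounds this by $\phi_e^2/2\le Cm^2\xi^2(G_{ii}-g)^2$. So $\mathcal C_e\le Cm^2\xi^2u$, and these terms sum to at most $Cm^2pu^2$.

For off-diagonal $e$,
$$\phi_e\le Cm\big(\eta|G_{ij}|+\eta^2|G_{ii}-g|+\eta^2|G_{jj}-g|\big).$$
In the weak and critical regimes $m\eta^2=O(\ln p)$, so (3.5) gives $\phi_e\le L_p\omega\le1$ w.o.p. On that event,
$$KL(\pi\|\tilde\pi)\le E_\pi(e^f-1-f)\le\phi_e^2\,\pi(t\ne0),$$
because $f(0)=0$. Given $B^e$, the mean of $\pi(t\neq0)$ is $\nu$. Hence, by (3.5),
$$\mathcal C_e\le\nu E\phi_e^2\le C\nu m^2(\eta^2s/p+\eta^4u).$$
These terms sum to at most $Cm^2(s^2+pu^2)$.

**Step 4: conclusion.** In the strong regime, we use the last assertion of Lemma 3.2 for off-diagonal $e$:
$$\mathcal A_e+\mathcal C_e\le m\,E[KL(P_t\|P_0)1_{\mathcal G_e}]\le Cm\nu\eta^2.$$
These terms sum to at most $Cmp^{\kappa_E}$. In the weak regime, $ns^2\asymp p^{\kappa_E}$. In the critical regime, $ns^2=p^{2-\delta-2\beta+o(1)}\le p^{\kappa_E+o(1)}$, since $h(\beta,r)\le2\beta$. Dividing by $m-\ell\ge n/\ln p$, we obtain in every regime
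$$\mathsf I(W_{\ell+1};W^\ell)\le p^{\max\{\kappa_E,\kappa_D\}+o(1)}\to0.\qquad∎$$

### 3.5. Proof of (3.3)

Write $W=W_1$ and $\Gamma(w)=E[\Omega-I\mid W=w]\,w$. The gradient of the log density of $\bar P$ relative to $N(0,I)$ is $-\Gamma$. The Gaussian logarithmic Sobolev inequality [8] therefore states that
$$KL\big(\bar P\,\|\,N(0,I)\big)\le\mathcal F/2,\qquad \mathcal F=E\|\Gamma(W)\|^2<\infty.$$

We may work on the event $\max_i|W_i|\le\ln p$, which holds w.o.p. On $\mathcal G_e$, Bayes' formula and (3.6) give
$$E[V_{ij}\mid W,B^e]=\nu\eta^2\{G^e_{ij}-W_iW_j+O(L_p\eta^2)\},$$
$$E[D_{ii}\mid W,B^e]=b\xi+O\big(L_p(1-b^2)\xi^2\big).$$
For the first identity, the odd part of (3.6) at $t=\eta$ is $\eta(G^e_{ij}-W_iW_j)+O(L_p\eta^3)$, and the normalizing constant is $1+O(L_p\nu\eta^2)$. For the second, the likelihood ratio of the two values of $D_{ii}$ is $1+O(L_p\xi)$.

Average over $B^e$ given $W$, and recall that $\nu\eta^2=s/p$. Up to errors negligible in $L^2$,
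$$\Gamma_i(W)=\big(b\xi-s\|W\|^2/p\big)W_i+\tilde R_i,$$
where
$$|\tilde R_i|\le L_p\Big\{u+\frac sp+\frac sp\sum_{j\ne i}E\big[|G^{(i,j)}_{ij}|\,\big|\,W\big]\Big\}.$$
By (3.5) and Minkowski's inequality, $E\tilde R_i^2\le L_p(u^2+s^2/p)$. By Lemma 3.1(c), $\|W\|^2$ has mean $pg$ and variance $O(p)$. Therefore
$$\mathcal F\le L_p\{p(s-b\xi)^2+ps^2(g-1)^2+s^2+pu^2\}. \tag{3.7}$$

Finally, $E[W^\top\Gamma(W)]=E[W^\top(\Omega-I)W]=p(1-g)$. The Cauchy–Schwarz inequality gives $p(g-1)^2\le g\mathcal F$. Since $L_ps^2\to0$, the second term of (3.7) can be absorbed into the left side. The other terms tend to zero polynomially. This proves (3.3), and hence Theorem 2.1(ii). ∎

## 4. Proof of upper bounds

### 4.1. Preparations and notations

Put $\Delta=\Sigma_1-\Sigma_0$. Condition on the labels used in Step 2 of the algorithm. We may assume that the class sizes are $m_0,m_1=(1/2+o(1))n$. In this section $B$, $D$ and $V$ refer to class 1, and limits of random quantities are in probability.

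**Lemma 4.1.** *$MR(\mathrm{aQDA})\to0$ if some listed score satisfies*
$$|a^\top\mu|/\|a\|\to\infty\qquad\text{or}\qquad|\operatorname{Tr}(M\Delta)|/\|M\|_F\to\infty.$$

*Proof.* Condition on the parameters and on the data used in Step 2. The candidate rules induce $O(pn)$ labelings of any set of at most $2n$ points. By the Vapnik–Chervonenkis inequality, their held-out errors approximate their true errors uniformly, within $O_P(\ln p/\sqrt n)$. So it suffices that one rule has vanishing error. By Chebyshev's inequality, this holds if the gap between the two class means of a score dominates both standard deviations.

A linear score has gap $2a^\top\mu$ and variances $O(\|a\|^2)$, which proves the first case. In particular, $a=\mathbf 1$ succeeds if $p\epsilon^2\tau^2\to\infty$, because $\mathbf 1^\top\mu=(1+o_P(1))p\epsilon\tau$.

In the second case, we may thus assume that $p\epsilon^2\tau^2=O(1)$. The score $X^\top MX$ has gap $\operatorname{Tr}(M\Delta)$ and variances at most $C(\|M\|_F^2+\|M\mu\|^2)$. Sample covariance matrices do not depend on $\mu$, so
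$$E[\|M\mu\|^2\mid M]\le\|M\|_F^2\,\|E\mu\mu^\top\|\le(\epsilon\tau^2+p\epsilon^2\tau^2)\|M\|_F^2.$$
The variances are therefore $O_P(\|M\|_F^2)$. ∎

**Lemma 4.2.** *Let $m=m_1-1$ and $v=(1/m_0+1/m_1)/4\sim1/n$. There are pairwise independent families $(Z_j)$ and $(Z_{ij})_{i<j}$, each independent of the parameters, such that w.o.p., uniformly in the indices,*
$$\hat\mu_j=\mu_j+\sqrt v\,(Z_j+o(1)),\qquad \hat\Sigma_{1,ij}=-V_{ij}+o(\eta)+m^{-1/2}(Z_{ij}+o(1)).$$
*Each of these variables $Z$ is symmetric and satisfies $|Z|\le2\ln p$ w.o.p. Moreover, $P(Z>y_p\sqrt{2\ln p})=p^{-y^2+o(1)}$ whenever $y_p\to y\ge0$.*

We now verify the condition of Lemma 4.1 for each positive index.

### 4.2. The trace: $\kappa_T>0$

We are in Case I. The identity $\Sigma_1=I-B+B^2\Sigma_1$ and the concentration of the number of edges give
$$\operatorname{Tr}\Delta=-pb\xi+(1+o_P(1))\,p(s+\xi^2)+o_P(\sqrt p).$$
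If $b\ne0$, then $\xi^2=o(|b|\xi)$. If $b=0$, the term $\xi^2$ has the same sign as $s$. Since $|s-b\xi|\asymp s+|b|\xi$, in both cases $|\operatorname{Tr}\Delta|\ge cp|s-b\xi|\gg\sqrt p$ with probability tending to one. So $M=I$ succeeds.

### 4.3. Variances and weak edges

Let $\Pi$ be the identity map on matrices, with $d=p^2$, or the projection onto diagonal matrices, with $d=p$. Take $M=\Pi\hat\Delta$. Given the parameters, Gaussian fourth moments yield
$$E\|M-\Pi\Delta\|_F^2\le\frac{Cd}n,\qquad E\operatorname{Tr}(M\Delta)=\|\Pi\Delta\|_F^2,\qquad \operatorname{Var}\operatorname{Tr}(M\Delta)\le\frac{C\|\Pi\Delta\|_F^2}n.$$
Since $d/n\to\infty$, this score succeeds whenever
$$\|\Pi\Delta\|_F^2\big/\sqrt{d/n}\to\infty. \tag{4.1}$$

**The full matrix.** With probability tending to one, $\|\Delta\|_F^2\ge c\|\Omega_1-\Omega_0\|_F^2\ge c'ps$. So (4.1) holds if $ns^2\to\infty$. This covers $\kappa_E>0$ in the weak regime. It also covers the critical regime with $\beta\le1-\delta/2$.

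**The diagonal.** We claim that $\sum_i\Delta_{ii}^2\ge cpu$ with probability tending to one. Then (4.1) holds when $npu^2\to\infty$, which covers $\kappa_D>0$.

Let $k=\lfloor p/2\rfloor$. For $i\le k$, let $U_i$ be $D_{ii}-\sum_{j>k}V_{ij}^2$ minus its mean. By Lemma 3.1(d),
$$1/\Sigma_{1,ii}-1/\Sigma_{0,ii}=U_i-z_i+R_i,\qquad i\le k,$$
where $z$ depends only on $\Omega_0$ and $(V_{ij})_{i,j\le k}$.

The $U_i$ are i.i.d. and independent of $z$. They satisfy $EU_i^2\asymp u$ and $EU_i^4\le Cu^2\{1+1/(p\nu)\}$. Since $p^2\nu\to\infty$, Chebyshev's inequality gives $\|U\|^2\ge cpu$ with probability tending to one. The projection of $U$ on the span of $z$ has squared norm $O_P(u)$, so $\|U-z\|^2\ge\|U\|^2-O_P(u)$. Also $\|R\|^2=o_P(pu)$. The claim follows, because all variances lie in $[2/3,2]$.

### 4.4. Strong and critical edges

Assume $\kappa_E>0$ and take $M=M^{(t)}$. This matrix has zero diagonal and is independent of $\Sigma_0$. By Lemma 3.1(b), $\operatorname{Tr}(M\Sigma_0)=o_P(\|M\|_F)$. It remains to show that $\operatorname{Tr}(M\Sigma_1)/\|M\|_F\to\infty$.

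**The strong regime.** Let $t$ be the grid point nearest $\eta/2$. By Lemma 4.2, $M=-V/\eta$ w.o.p. By Lemma 3.1(b), the ratio is then $(1+o(1))\|V\|_F\to\infty$.

**The critical regime.** By Section 4.3, we may assume $\beta>1-\delta/2$. Let $q$ be the maximizer for $h(\beta,r)$, and let $t$ be the grid point nearest $q\eta$. Put
$$x=2-\beta-(q-1)^2r,\qquad y=2-q^2r.$$
Substituting the three values of $q$ from (2.2) shows that
$$\min\{x,2x-y\}=2-h(\beta,r)>\delta. \tag{4.2}$$

Call a pair $i<j$ a *hit* if it is an edge and $M_{ij}=-\operatorname{sgn}V_{ij}$. Call any other pair with $M_{ij}\ne0$ *false*. Let $T_+$ and $T_-$ count hits and false pairs. Note that $\sqrt m\,\eta\sim\sqrt{2r\ln p}$. By Lemma 4.2, for some deterministic $\iota_p\to0$, the following hold w.o.p.:

- Every edge with $-\operatorname{sgn}(V_{ij})Z_{ij}>(q-1+\iota_p)\sqrt{2r\ln p}$ is a hit.
- Every false pair has $|Z_{ij}|>(q-\iota_p)\sqrt{2r\ln p}$.

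There are $p^{2-\beta+o(1)}$ edges, and $x>0$. Pairwise independence and Chebyshev's inequality give $T_+\ge p^{x-o(1)}$. Markov's inequality gives $T_-\le p^{y+o(1)}$. Both bounds hold with probability tending to one.

By Lemma 3.1(b), the hits contribute $(2+o(1))\eta T_+$ to $\operatorname{Tr}(M\Sigma_1)$. We next bound the contribution of the false pairs.

W.o.p., all degrees are at most $2p\nu+\ln^2p$. As $\beta>1-\delta/2$, the absolute column sums of $B$ are then at most $1/2$, and those of $\Sigma_1$ are at most $2$. From $\Sigma_1=(I+D)^{-1}-\Sigma_1V(I+D)^{-1}$, we get
$$\sum_{i\ne j}|\Sigma_{1,ij}|\le C\sum_{i\ne j}|V_{ij}|=O_P(\eta p^{2-\beta}).$$
The $Z_{ij}$ are independent of $\Sigma_1$. By Markov's inequality, the false pairs contribute at most $\eta p^{2-\beta-q^2r+o(1)}$ in absolute value, with probability tending to one. This is $o_P(\eta T_+)$, since $q^2>(q-1)^2$.

Finally, $\|M\|_F^2=2(T_++T_-)$. By (4.2), with probability tending to one,
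$$\frac{\{\operatorname{Tr}(M\Sigma_1)\}^2}{\|M\|_F^2}\ge\frac{c\,\eta^2T_+^2}{T_++T_-}\ge p^{-\delta+\min\{x,2x-y\}-o(1)}=p^{\kappa_E-o(1)}\to\infty.$$

### 4.5. The mean: $\kappa_M>0$

In the weak regime, $p\epsilon^2\tau^2\to\infty$, so $a=\mathbf 1$ succeeds.

In the strong regime, take $t$ nearest $\tau/2$. Then $a^{(t)}=\mu/\tau$ w.o.p., and the ratio in Lemma 4.1 is $\|\mu\|\to\infty$.

In the critical regime, let $q$ be the maximizer for $h(\zeta,r')$, and take $t$ nearest $q\tau$. Put $x=1-\zeta-(q-1)^2r'$ and $y=1-q^2r'$, so that $\min\{x,2x-y\}=1-h(\zeta,r')>\delta$. By Lemma 4.2 and the counting argument of Section 4.4, the vector $a=a^{(t)}$ selects $T_+\ge p^{x-o(1)}$ signals and $T_-\le p^{y+o(1)}$ other coordinates. Hence
$$\frac{(a^\top\mu)^2}{\|a\|^2}=\frac{\tau^2T_+^2}{T_++T_-}\ge p^{\kappa_M-o(1)}\to\infty.$$
This completes the proof of Theorem 2.1(i). ∎

## 5. Discussion

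In the ARW model, four sources of information decide whether classification is possible: the mean, the off-diagonal covariances, the individual variances and the total variance. If any of their indices is positive, a simple score succeeds. If all are negative, no combination of these or any other statistics helps.

We have not determined the limiting error on the boundary $\kappa=0$. As in [19], our error rates are averaged over the prior, and the condition $\beta>1-2\alpha$ keeps the precision matrices close to the identity. A natural next problem is a common unknown background matrix far from the identity. Lemma 3.2 still applies to product priors there, but the estimates (3.5) would have to be replaced.

## Appendix: Proof of lemmas

### A.1. Proof of Lemma 3.1

(a) The matrix $V$ is a sum of independent centered symmetric matrices of norm at most $\eta$, and $\|EV^2\|\le s$. The matrix Bernstein inequality [18, Theorem 1.4] gives
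$$P(\|V\|\ge x)\le2p\exp\{-x^2/(2s+2\eta x/3)\}.$$
Take $x=\omega/2$, and use $\|D\|=\xi\le\omega^2$.

(b) Fix $i$. Let $B^{(i)}$ be $B$ without row and column $i$, and let $v=(V_{ij})_{j\ne i}$. Put $H=(I+B^{(i)})^{-1}$ if $\|B^{(i)}\|\le\omega$, and $H=I$ otherwise. Then $H$ is independent of $v$, and $\|H-I\|\le2\omega$. When $\|B\|\le\omega$, the Schur complement formula gives
$$1/\Sigma_{ii}=1+D_{ii}-v^\top Hv,\qquad \Sigma_{ij}=-\Sigma_{ii}(Hv)_j. \tag{A.1}$$
By Hoeffding's inequality given $H$, we have $|((H-I)v)_j|\le2\eta\omega\ln p$ w.o.p. With $|\Sigma_{ii}-1|\le2\omega$, this proves the uniform bound. The moment bound follows from $E(Hv)_j^2\le C\nu\eta^2$.

The law of $\Sigma$ is invariant under conjugation by diagonal sign matrices. Flipping an index that belongs to exactly one of two distinct pairs proves orthogonality.

(c) Let $f(x)=1/(1+x)$ on $[-1/2,1/2]$, extended continuously by constants. Then $\operatorname{Tr}\Sigma=\operatorname{Tr}f(B)$ w.o.p. Resampling one of the $p$ independent blocks $(B_{ij})_{j\ge i}$ changes $B$ by a matrix of rank at most two. By interlacing, $\operatorname{Tr}f(B)$ changes by at most twice the total variation of $f$. The Efron–Stein inequality gives the claim. The same argument shows that $\operatorname{Var}(\operatorname{Tr}H)\le Cp$.

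(d) Put $Q=v^\top(H-I)v$ and $a_p=1-EQ$. By (A.1), $R_i=EQ-Q$ w.o.p. Now
$$\operatorname{Var}(Q\mid H)\le2\nu\eta^4\|H-I\|_F^2\le8\omega^2s\eta^2,$$
$$\operatorname{Var}(E[Q\mid H])=\nu^2\eta^4\operatorname{Var}(\operatorname{Tr}H)\le C\nu s\eta^2.$$
Both are $o(u)$. Since $D_{ii}-\|v\|^2$ has variance at most $u$, we get $\operatorname{Var}(1/\Sigma_{ii})\le Cu$. Inversion is Lipschitz on $[1/2,3/2]$, so $\operatorname{Var}(\Sigma_{ii})\le Cu$ as well. ∎

### A.2. Proof of Lemma 4.2

Given the parameters, $\hat\mu=\mu+\sqrt v\,K^{1/2}(Z_1,\dots,Z_p)^\top$, where the $Z_j$ are i.i.d. standard normal and $K$ is a convex combination of $\Sigma_0$ and $\Sigma_1$. W.o.p., $\|K^{1/2}-I\|=O(\omega)$. Replacing $K^{1/2}$ by $I$ then changes each coordinate of $\hat\mu$ by $O(\sqrt v\,\omega\ln p)$ w.o.p. This proves the claims for $\hat\mu$.

Next, $\hat\Sigma_1=\Sigma_1^{1/2}\hat S\Sigma_1^{1/2}$, where $m\hat S$ is a standard Wishart matrix with $m$ degrees of freedom, independent of the parameters. For fixed vectors $x$ and $y$, Bernstein's inequality gives
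$$|x^\top(\hat S-I)y|\le\|x\|\|y\|\ln p/\sqrt m\quad\text{w.o.p.}$$
The columns of $\Sigma_1^{1/2}-I$ have norm $O(\omega)$ w.o.p. So, for all $i\ne j$,
$$\hat\Sigma_{1,ij}=\Sigma_{1,ij}+\hat S_{ij}+O(\omega\ln p/\sqrt m)\quad\text{w.o.p.}$$

Put $Z_{ij}=\sqrt m\,\hat S_{ij}/(\hat S_{ii}\hat S_{jj})^{1/2}$. W.o.p., $Z_{ij}=\sqrt m\,\hat S_{ij}+o(1)$ and $|Z_{ij}|\le2\ln p$. Lemma 3.1(b) now gives the stated expansion.

The variables $Z_{ij}/\sqrt m$ are the inner products of $p$ independent uniform unit vectors in $\mathbb R^m$. By rotation invariance they are pairwise independent. The density of $Z_{ij}$ is proportional to $(1-z^2/m)^{(m-3)/2}$, and equals $1+o(1)$ times the standard normal density, uniformly on $|z|\le2\ln p$. The tail estimate follows. ∎
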